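\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\title{\LARGE \bf
A short stability proof for distributed acquisition and station-keeping control of a satellite constellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sin, Yin and Arcak proved that their distributed control law gives a planar satellite constellation a unique equilibrium, that this equilibrium is stable, and that the angular velocities converge to the desired value. We give a shorter proof in the same setting: an unperturbed model with positive orbital radii, a chain of links with strictly increasing and onto output maps, positive feedback gains, and a nonincreasing coordination parameter bounded away from zero. We add a multiple of the cubed velocity error to the energy and differentiate once. The resulting inequality gives stability when the multiple is zero, and convergence when it is small and positive. Passivity certificates, uniform continuity and Barbalat's lemma are not needed. A separate short argument shows, under the same assumptions, that the angular spacings also converge. The equilibrium is therefore asymptotically stable, which the original analysis did not establish.
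\end{abstract}

\section{INTRODUCTION}

Satellites released together must first spread out along their orbit (\textit{acquisition}) and then hold their spacing (\textit{station-keeping}). Sin, Yin and Arcak \cite{SYA} designed one feedback law for both tasks, in which each satellite exchanges data only with its neighbors. Their main result concerns the unperturbed planar model with positive radii. It states that the closed loop has exactly one equilibrium, that this equilibrium is stable, and that all angular velocities tend to that of the target orbit.

Their proof follows the passivity approach to coordination \cite{Arcak}, \cite{AMP}. Storage functions for the satellites and links are summed into a Lyapunov function. Because the closed loop is time-varying, convergence takes a second argument. One bounds the derivative of the state, deduces that the dissipation rate is uniformly continuous, shows that it is integrable, and applies Barbalat's lemma \cite{Khalil}. We know of no later proof. The standard shortcut would be Tao's lemma \cite{Tao}, by which a square-integrable function with bounded derivative tends to zero. That route still requires an integral estimate, a bound on the angular accelerations, and the lemma itself.

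In this paper, stability and convergence come from one differential inequality. It exhibits two nonnegative, nonincreasing functions whose difference is a multiple of the cubed velocity error. Both have limits, so the size of the error has a limit, and dissipation forces that limit to be zero. We do not have to bound the accelerations or to bound the radii away from zero.

The ingredients have precedents. The first of the two functions is the Lyapunov function of \cite{SYA}. Differentiating a higher power of a signal is a device from proofs of Barbalat-type lemmas; see \cite{Tao} and \cite[Lemma 6]{FW}. The simplification comes from placing that power inside the Lyapunov function, where the extra damping term has a favorable sign and can be dropped.

After proving the result of \cite{SYA}, we show that the spacings converge too. For this we use a position--velocity cross term, a classical tool for damped second-order systems. The closest argument we know is that of Cabot, Engler and Gadat \cite[Prop.~3.1]{CEG}, who treat scalar, nonincreasing damping. General criteria for asymptotic stability under time-dependent damping are given in \cite{PS}. None of the cited results is used in our proofs.

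\subsection{Preliminaries}

We write $|\cdot|$ for the Euclidean norm and $\mathbf{1}$ for the vector of ones. The function $w\mapsto\frac13|w|^3$ is continuously differentiable, with gradient $|w|w$.

If $P$ is continuous, positive definite and radially unbounded, then its sublevel sets are bounded and its infimum outside any ball about the origin is positive. Thus $\xi$ is bounded when $P(\xi)$ is bounded, and $\xi\to0$ when $P(\xi)\to0$.

Our differential equations have continuous right-hand sides, so solutions exist locally and can be continued while they stay in a compact subset of the domain. We do not need solutions to be unique.

\section{SYSTEM DYNAMICS}

This section and the next recall the setting of \cite{SYA}.

\subsection{Satellite Model}

Satellite $i=1,\ldots,N$ has mass $m_i$, orbital radius $r_i>0$, radial velocity $v_i$ and angular velocity $\omega_i$. With gravitational parameter $\mu$ and thrusts $\tau_{r,i}$, $\tau_{\theta,i}$, its unperturbed motion is
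\begin{subequations}\label{eq:plant}
\begin{align}
\dot r_i&=v_i,\qquad
\dot v_i=r_i\omega_i^2-\frac{\mu}{r_i^2}+\frac{\tau_{r,i}}{m_i},\\
\dot\omega_i&=-\frac{2v_i\omega_i}{r_i}+\frac{\tau_{\theta,i}}{m_ir_i}.
\end{align}
\end{subequations}
The target orbit has radius $r_d>0$ and angular velocity $\omega_d=\sqrt{\mu/r_d^3}$.

\subsection{Interconnections}

There are $M=N-1$ links, and link $l$ joins satellites $l$ and $l+1$. The incidence matrix $D\in\mathbb{R}^{N\times M}$ has $D_{ll}=1$, $D_{l+1,l}=-1$ and zeros elsewhere. Its columns are linearly independent, and $D^\top\mathbf{1}=0$. The relative angles $\theta^{rel}\in\mathbb{R}^M$ obey
\begin{align}\label{eq:link}
\dot\theta^{rel}=D^\top\omega .
\end{align}

\section{CONTROL STRATEGY}

\subsection{Internal Feedback Control}

The thrust commands\footnote{In \cite{SYA} the last two terms of $\tau_{r,i}$ are printed without the factor $m_i$, although the closed loop analyzed there is \eqref{eq:closed}. The printed version only divides $k_r$ and $k_v$ by $m_i$, which does not affect our proofs.}
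\begin{align*}
\tau_{r,i}&=m_i\Big(\frac{\mu}{r_i^2}-r_i\omega_i^2-k_vv_i-k_r(r_i-r_d)\Big),\\
\tau_{\theta,i}&=m_i\Big(2v_i\omega_i-k_\omega(\omega_i-\omega_d)+\frac{r_i}{k_c(t)}u_i\Big)
\end{align*}
turn \eqref{eq:plant} into
\begin{subequations}\label{eq:closed}
\begin{align}
\dot r_i&=v_i,\qquad \dot v_i=-k_vv_i-k_r(r_i-r_d),\label{eq:radial}\\
\dot\omega_i&=-\frac{k_\omega}{r_i}(\omega_i-\omega_d)+\frac{u_i}{k_c(t)}.
\end{align}
\end{subequations}
The gains $k_r,k_v,k_\omega$ are positive constants. The parameter $k_c$ is differentiable and satisfies
\begin{align}\label{eq:kc}
\dot k_c(t)\le0,\qquad 0<\underline{k}_c\le k_c(t)\le\bar k_c:=k_c(0).
\end{align}

As in \cite{SYA}, we consider motions whose radii stay positive, since the model is undefined otherwise. We call an initial state \textit{admissible} if the linear equations \eqref{eq:radial} give $r_i(t)>0$ for all $i$ and all $t\ge0$. This places no restriction on the initial angles or angular velocities.

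\subsection{Constellation Coordination Control}

The coordination input is
\begin{align}\label{eq:u}
u=-Dy,\qquad y_l=h_l(\theta^{rel}_l),
\end{align}
where each $h_l:\mathbb{R}\to\mathbb{R}$ is strictly increasing and onto. Such a map is continuous and has exactly one zero, which we denote by $\bar\theta^{rel}_l$.

\section{STABILITY ANALYSIS}

\subsection{Stability and Convergence of the Angular Velocities}

The following statement collects the conclusions of \cite[Section IV]{SYA}.

\medskip
{\it Theorem} 1. \quad For the closed loop \eqref{eq:link}--\eqref{eq:u}, with the gains and link maps of Section III:
\begin{itemize}
\item[(i)] The only equilibrium is $(r_i,v_i,\omega_i)=(r_d,0,\omega_d)$ for all $i$, with $\theta^{rel}=\bar\theta^{rel}$.
\item[(ii)] This equilibrium is stable, its radial part is exponentially stable, and all states near it are admissible.
\item[(iii)] Every solution from an admissible initial state exists for all $t\ge0$, is bounded, and satisfies $\omega_i(t)\to\omega_d$ for all $i$.
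\end{itemize}

\medskip
{\it Proof.} Let $w=\omega-\omega_d\mathbf{1}$, $q=\theta^{rel}-\bar\theta^{rel}$ and $A=\mathrm{diag}(k_\omega/r_i)$, so that
\begin{align}\label{eq:error}
\dot q=D^\top w,\qquad \dot w=-Aw+u/k_c .
\end{align}
Since $h_l$ is strictly increasing and vanishes at $\bar\theta^{rel}_l$, the potential
\begin{align*}
U(q)=\sum_{l=1}^M\int_0^{q_l}h_l(\bar\theta^{rel}_l+s)\,ds
\end{align*}
is positive definite and radially unbounded. Along solutions,
\begin{align}\label{eq:Udot}
\dot U=y^\top D^\top w=-w^\top u .
\end{align}

\textit{Equilibrium.} Substitution shows that the point in (i) is an equilibrium. Conversely, at any equilibrium $v_i=0$, $r_i=r_d$, $\dot U=0$ and $u=k_cAw$. Then \eqref{eq:Udot} gives $w^\top Aw=0$. Hence $w=0$ and $Dy=-u=0$, so $y=0$ and $q=0$.

\textit{Radial motion.} The linear system \eqref{eq:radial} is exponentially stable, because its characteristic polynomial $s^2+k_vs+k_r$ is a quadratic with positive coefficients. In particular, states near the equilibrium are admissible, and the radii are bounded above on every solution. For a solution from an admissible state we can therefore fix $c>0$ with $k_c(t)A(t)\succeq cI$ for all $t$.

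\textit{The inequality.} For $\epsilon\ge0$ define
\begin{align}\label{eq:V}
V_\epsilon=\frac{k_c}{2}|w|^2+U(q)+\frac{\epsilon}{3}|w|^3\ \ge0 .
\end{align}
When we differentiate using \eqref{eq:error} and \eqref{eq:Udot}, the terms $\pm w^\top u$ cancel, leaving
\begin{align}
\dot V_\epsilon
&=\frac{\dot k_c}{2}|w|^2-(k_c+\epsilon|w|)\,w^\top Aw+\frac{\epsilon|w|}{k_c}\,w^\top u\nonumber\\
&\le-\Big(c-\frac{\epsilon|u|}{\underline{k}_c}\Big)|w|^2 .\label{eq:key}
\end{align}

\textit{Stability.} Take $\epsilon=0$. By \eqref{eq:key}, $V_0$ is nonincreasing, so for $t\ge t_0\ge0$,
\begin{align*}
\frac{\underline{k}_c}{2}|w(t)|^2+U(q(t))\le\frac{\bar k_c}{2}|w(t_0)|^2+U(q(t_0)).
\end{align*}
Each side is a continuous, positive definite, radially unbounded function of $(w,q)$. Thus $(w,q)$ stays small if it starts small, which together with the radial analysis proves (ii). The same bound shows that the solution is bounded. It therefore exists for all $t\ge0$, and $u$ is bounded.

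\textit{Convergence.} Take $\epsilon>0$ with $\epsilon\sup_t|u(t)|\le c\,\underline{k}_c$. By \eqref{eq:key}, both $V_0$ and $V_\epsilon$ are nonincreasing. Being nonnegative, they converge, and so does their difference $\frac{\epsilon}{3}|w|^3$. If $|w|$ had a positive limit, then $\dot V_0\le-c|w|^2$ would eventually make $V_0$ negative. Hence $w\to0$, which proves (iii). \hfill$\blacksquare$

\subsection{Convergence of the Angular Spacings}

The proof of the result of \cite{SYA} is now complete. That result does not say whether the satellites reach the desired spacing. A different modification of $V_0$ shows that they do.

\medskip
{\it Theorem} 2. \quad Under the assumptions of Theorem 1, every solution from an admissible initial state satisfies $V_0(t)\le K/t$ for $t>0$, with a constant $K$ that depends on the solution. In particular $\theta^{rel}(t)\to\bar\theta^{rel}$, and the equilibrium is asymptotically stable.

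\medskip
{\it Proof.} Let $p_i=q_i+\cdots+q_M$ for $i\le M$, and $p_N=0$. Then $D^\top p=q$ and $\dot p_i=w_i-w_N$. By monotonicity of $h_l$, the $l^{th}$ integral in $U$ is at most $q_ly_l$, so
\begin{align*}
p^\top u=-q^\top y\le-U\le0 .
\end{align*}
The vectors $w$, $p$ and $\dot p$ are bounded by Theorem 1. The matrix $A$ is bounded because each $r_i$ is continuous, positive and tends to $r_d>0$. Hence $G=\bar k_c\,p^\top w$ is bounded and, for some $C>0$,
\begin{align*}
\dot G&=\bar k_c(\dot p-Ap)^\top w+\frac{\bar k_c}{k_c}\,p^\top u\\
&\le\bar k_c(\dot p-Ap)^\top w+\frac{k_c}{2}|w|^2-V_0\ \le\ C|w|-V_0 .
\end{align*}
Set $\delta=2c/C^2$ and $L=V_0e^{\delta G}$. Using \eqref{eq:key} and completing the square in $|w|$, we obtain
\begin{align*}
\dot L&\le e^{\delta G}\big(-c|w|^2+\delta CV_0|w|-\delta V_0^2\big)\\
&\le-\frac{\delta}{2}e^{\delta G}V_0^2\ \le\ -\gamma L^2,
\end{align*}
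where $\gamma=\frac{\delta}{2}\inf_te^{-\delta G(t)}>0$. If $L(t)>0$, then $L>0$ on $[0,t]$, and $1/L$ has derivative at least $\gamma$ there. So $L(t)\le1/(\gamma t)$ in every case, and boundedness of $G$ gives $V_0(t)\le K/t$. Thus $U(q)\to0$, and so $q\to0$. Theorem 1 supplies stability and the convergence of the remaining states. \hfill$\blacksquare$

\section{EXAMPLE}

The areostationary constellation in \cite{SYA} has $N=10$, $r_d=20428.2$~km and $h_l(\theta)=\theta-2\pi/N$. Its initial states satisfy $|r_i-r_d|\le300$~m and $|v_i|\le10^{-8}$~m/s. Along \eqref{eq:radial},
\begin{align*}
\frac{d}{dt}\Big((r_i-r_d)^2+\frac{v_i^2}{k_r}\Big)=-\frac{2k_v}{k_r}v_i^2\le0 .
\end{align*}
With $k_r=10^{-5}$ in SI units (or $10^{-7}$ after division by the mass), every radius stays within $301$~m of $r_d$. These initial states are therefore admissible.

The parameter $k_c$ decays exponentially toward $\underline{k}_c$ until a time $t_f$, and is set to $\underline{k}_c$ afterward. We apply Theorem 1 up to $t_f$, and Theorem 2 with the clock restarted at $t_f$. In the unperturbed model, each of the nine relative angles then tends to $36^\circ$, in agreement with the simulations of \cite{SYA}.

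\section{CONCLUSION}

For the unperturbed closed loop of \cite{SYA} with positive radii, stability and convergence of the angular velocities both follow from inequality \eqref{eq:key}, used with two values of $\epsilon$. A cross term further gives convergence of the spacings and an $O(1/t)$ bound on the energy $V_0$. As in the original analysis, thrust saturation, communication delay and the attraction of the Martian moons are outside the scope of the theorems.

\end{document}
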